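# A Counting Proof of the ξα-Bound for Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of Joachims' theorem that the ξα-estimator bounds the leave-one-out error of a stable soft-margin support vector machine (SVM) and is therefore pessimistically biased. The difficulty in the theorem is the unregularized threshold, which is handled here by counting. The decision functions learned with and without an example must lie on opposite sides of the label of some other example, and the Cauchy-Schwarz inequality then gives the bound. The proof constructs no feasible points, compares no objective values, and treats all kinds of support vectors at once. It retains the original hypotheses and the constant 2, which is shown to be optimal. The guarantees for recall, precision, and $F_1$ follow as well.

## 1 Introduction

Leave-one-out testing is a nearly unbiased way to assess a learner, but it costs one training run per example. For SVMs, [Joachims, 1999] showed that a single run gives a conservative substitute. An example with multiplier $\alpha_t$ and slack $\xi_t$ can be a leave-one-out error only if $2\alpha_tR_\Delta^2+\xi_t\ge 1$, where $R_\Delta^2$ measures the spread of the kernel. This is lemma 1 of that report, and it yields the main theorem (theorem 3 there) on the bias of the resulting estimator. A proof has to answer two questions:

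- How far does the weight vector move when an example is deleted?
- How far does the threshold move?

The first has a standard answer, since the weight vector is regularized. The threshold is not regularized, and it puts an equality constraint into the dual problem. Joachims deals with this constraint by redistributing the multiplier of the deleted example, once in each of two dual problems, and expanding both quadratic objectives. I am not aware of a simpler earlier proof for soft-margin SVMs with a threshold. The proof below replaces this construction with a comparison of the sizes of two sets.

Sections 2 to 4 fix the setting and state the only imported result, the Karush-Kuhn-Tucker (KKT) conditions. Section 5 contains the proof and relates it to earlier work. Section 6 shows that neither the constant nor the stability assumption is an artifact of the argument.

## 2 Classification and Performance Measures

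Let $S_n=((x_1,y_1),\dots,(x_n,y_n))$, $n\ge2$, be an i.i.d. sample with labels in $\{-1,+1\}$. It has $n_+$ positive and $n_-$ negative examples. For a decision rule $h$ and a fresh example $(x,y)$, write

$$P=\Pr(y=1),\qquad TP=\Pr(h(x)=1,\,y=1),\qquad FP=\Pr(h(x)=1,\,y=-1).$$

The error rate is $Err(h)=\Pr(h(x)\ne y)$. Recall, precision, and $F_1$ are

$$Rec=\frac{TP}{P},\qquad Prec=\frac{TP}{TP+FP},\qquad F_1=\frac{2\,TP}{P+TP+FP}. \tag{1}$$

Following [Joachims, 1999], the *micro-expectation* of such a ratio is obtained by replacing each argument with its expectation $\mathcal E$ over training samples.

## 3 Leave-One-Out Estimation

Let $S_n^{\setminus t}$ be the sample without example $t$, and let $h^{\setminus t}$ be the rule learned from it. Example $t$ is a *leave-one-out error* if $h^{\setminus t}(x_t)\neq y_t$. Let $h_{n-1}$ denote the rule learned from $n-1$ i.i.d. examples. The learner is assumed to be measurable.

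**Theorem 1 (Expectation of the Leave-One-Out Error)** [Lunts and Brailovskiy, 1967]. *For every $t$ and each class $c\in\{-1,+1\}$,*

$$\Pr\big(h^{\setminus t}(x_t)\ne y_t,\ y_t=c\big)=\mathcal E\big(\Pr(h_{n-1}(x)\ne y,\ y=c\mid h_{n-1})\big). \tag{2}$$

**Proof** The sample $S_n^{\setminus t}$ consists of $n-1$ i.i.d. examples, and $(x_t,y_t)$ is independent of it. Conditioning on $S_n^{\setminus t}$ gives (2). ∎

## 4 Support Vector Machines

Let $\mathcal K(x,x')=\phi(x)\cdot\phi(x')$ be a positive semi-definite kernel with feature map $\phi$, and let $C>0$. A SVM [Cortes and Vapnik, 1995] learns a function $f(x)=w\cdot\phi(x)+b$. It predicts $+1$ if $f(x)>0$ and $-1$ otherwise.

**Optimization Problem 1 (Soft-Margin SVM, Primal)**

$$\text{minimize }\ \tfrac12\|w\|^2+C\sum_i\xi_i\qquad\text{subject to }\ y_if(x_i)\ge1-\xi_i,\quad \xi_i\ge0.$$

**Optimization Problem 2 (Soft-Margin SVM, Dual)**

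$$\text{minimize }\ \tfrac12\Big\|\sum_i\alpha_iy_i\phi(x_i)\Big\|^2-\sum_i\alpha_i\qquad\text{subject to }\ \sum_i\alpha_iy_i=0,\quad 0\le\alpha_i\le C.$$

The primal is normalized to match the dual used in [Joachims, 1999]. A *solution* is any pair of optimizers of the two problems. By the KKT conditions (see e.g. [Vapnik, 1998]), $(w,b,\xi,\alpha)$ is a solution if and only if $\xi_i=\max(0,1-y_if(x_i))$ for all $i$ and

$$w=\sum_i\alpha_iy_i\phi(x_i),\qquad \sum_i\alpha_iy_i=0,\qquad 0\le\alpha_i\le C, \tag{3}$$

$$y_if(x_i)<1\ \Rightarrow\ \alpha_i=C,\qquad\qquad y_if(x_i)>1\ \Rightarrow\ \alpha_i=0. \tag{4}$$

Examples with $\alpha_i>0$ are support vectors. In Joachims' terminology, a solution is *stable* if $0<\alpha_i<C$ for some $i$. It is *unstable* if it has support vectors and all of them have $\alpha_i=C$.

The remaining possibility is $\alpha=0$. By (3) and (4), this happens exactly when all labels agree. Then $w=0$, and we take $b$ to be the common label, which does not affect any prediction.

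## 5 Efficient Performance Estimators for SVMs

### 5.1 Error Rate

**Definition 1 (ξα-Estimator of the Error Rate)** [Joachims, 1999]. *Suppose that $\mathcal K(x,x)-\mathcal K(x,x')\le R_\Delta^2$ for all $x,x'$. For a solution on $S_n$, put*

$$Err^n_{\xi\alpha}=\frac dn,\qquad d=|\{t:\ 2\alpha_tR_\Delta^2+\xi_t\ge1\}|. \tag{5}$$

In particular, if $0\le \mathcal K\le R^2$ as in [Joachims, 1999, lemma 1], one may take $R_\Delta=R$. The constant enters the proof only through

$$\|\phi(x)-\phi(x')\|^2=\big(\mathcal K(x,x)-\mathcal K(x,x')\big)+\big(\mathcal K(x',x')-\mathcal K(x',x)\big)\le2R_\Delta^2. \tag{6}$$

The first lemma says that the threshold is a quantile of the numbers $y_i-w\cdot\phi(x_i)$. Its rank from the top is determined by $n_-$, which does not change when a positive example is deleted.

**Lemma 1 (The Threshold Is a Quantile)** *A stable solution on any sample with $n_-$ negative examples satisfies*

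$$|\{i: f(x_i)<y_i\}|\ <\ n_-\ <\ |\{i: f(x_i)\le y_i\}|. \tag{7}$$

**Proof** Put $p_i=\alpha_i/C$ for positive examples and $p_i=1-\alpha_i/C$ for negative examples. By (3), $0\le p_i\le1$ and $\sum_ip_i=n_-$. By (4), $p_i=1$ if $f(x_i)<y_i$, and $p_i=0$ if $f(x_i)>y_i$. Hence

$$\mathbf 1[f(x_i)<y_i]\ \le\ p_i\ \le\ \mathbf 1[f(x_i)\le y_i].$$

By stability some $p_i$ is not an integer, and for this $i$ both inequalities are strict. Summing over $i$ gives (7). ∎

**Lemma 2 (The ξα-Bound)** *Let $(f,\alpha,\xi)$ and $(f',\alpha',\xi')$ be stable solutions on $S_n$ and on $S_n^{\setminus t}$. Then*

$$y_tf(x_t)-y_tf'(x_t)\ \le\ 2\alpha_tR_\Delta^2. \tag{8}$$

*In particular, if example $t$ is a leave-one-out error, then $2\alpha_tR_\Delta^2+\xi_t\ge1$. So if the solutions on $S_n$ and on all $S_n^{\setminus t}$ are stable, there are at most $d$ leave-one-out errors.*

**Proof** Negating all labels and both functions if necessary, assume $y_t=+1$. Put $g=f-f'$, $u=w-w'$, and $\alpha'_t=0$.

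Both samples have $n_-$ negative examples. Applying lemma 1 to each gives

$$|\{i\ne t: f(x_i)\le y_i\}|\ \ge\ n_-\ >\ |\{i\ne t: f'(x_i)<y_i\}|. \tag{9}$$

Some $j$ therefore belongs to the first set and not to the second. It satisfies $f(x_j)\le y_j\le f'(x_j)$, so $g(x_j)\le0$ and

$$g(x_t)\ \le\ g(x_t)-g(x_j)\ =\ u\cdot\big(\phi(x_t)-\phi(x_j)\big). \tag{10}$$

By (3), $u=\sum_i(\alpha_i-\alpha_i')y_i\phi(x_i)$, and the coefficients in this sum add up to zero. Since $g(x)$ and $u\cdot\phi(x)$ differ by a constant,

$$\|u\|^2=\sum_i(\alpha_i-\alpha_i')\,y_i\,g(x_i)\ \le\ \alpha_t\,g(x_t). \tag{11}$$

The inequality holds because no term with $i\neq t$ is positive. Indeed, if $\alpha_i>\alpha'_i$, then $\alpha_i>0$ and $\alpha_i'<C$, so (4) gives $y_if(x_i)\le1\le y_if'(x_i)$. If $\alpha_i<\alpha_i'$, the same holds with the two solutions exchanged.

If $g(x_t)\le0$, then (8) is immediate. Otherwise, square (10) and use Cauchy-Schwarz, (6), and (11):

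$$g(x_t)^2\ \le\ 2R_\Delta^2\,\|u\|^2\ \le\ 2R_\Delta^2\,\alpha_t\,g(x_t).$$

Dividing by $g(x_t)$ proves (8). A leave-one-out error has $y_tf'(x_t)\le0$, and then (8) gives $1-\xi_t\le y_tf(x_t)\le2\alpha_tR_\Delta^2$. ∎

The closest earlier work is the proof in [Joachims, 1999], which likewise uses the stability of both solutions. It separates the cases $\alpha_t=0$, $0<\alpha_t<C$, and $\alpha_t=C$. In the latter two it needs two systems of weights that redistribute $\alpha_t$ within the box constraints. A further lemma on shifting the kernel extends the result to kernels with negative values. None of these steps occurs above. Redistribution also underlies the span bound of [Vapnik and Chapelle, 2000], and its feasibility needs an argument of its own (see also [Sarafis et al., 2018]). [Wahba et al., 2001] rederive a form of the estimator by the methods of approximate cross-validation.

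Short arguments were already known for machines without a threshold [Jaakkola and Haussler, 1999][Zhang, 2003], including a recent one for the hard margin [Raginsky and Recht, 2026]. Step (11) is the standard monotonicity estimate for regularized learners, and related estimates appear in [Zhang, 2003] and [Bousquet and Elisseeff, 2002]. Without a threshold it suffices on its own, since then $g(x_t)=u\cdot\phi(x_t)$.

Lemma 1 is also of a familiar type. It is a strict form of the residual count for regression quantiles [Koenker and Bassett, 1978], and similar counts for SVMs occur in [Burges and Crisp, 1999] and [Schölkopf et al., 2000]. What I believe to be new is the comparison (9) and its use in (10) to eliminate the threshold.

Before taking expectations, note that a random sample has only one class with positive probability. This causes no exception. If all labels in $S_n^{\setminus t}$ equal $y_t$, then $f=f'$ and (8) is trivial. If they all equal $-y_t$, then the last set in (9) is empty while $n_-=n-1\ge1$. The strict inequality in (9) thus holds, and it was the only use of the stability of $f'$. Lemma 2 therefore applies whenever neither solution is unstable.

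Let $\delta$ be the probability that the solution on $S_n$ or on $S_n^{\setminus t}$ is unstable, for $t$ drawn uniformly from $\{1,\dots,n\}$. Joachims' standing assumption of stable SVMs gives $\delta=0$.

**Theorem 2 (Bias of the ξα-Estimator of the Error Rate)** *For every distribution of examples,*

$$\mathcal E\big(Err(h_{n-1})\big)\ \le\ \mathcal E\big(Err^n_{\xi\alpha}\big)+\delta. \tag{12}$$

*In particular, stable SVMs satisfy $\mathcal E(Err^n_{\xi\alpha})\ge\mathcal E(Err(h_{n-1}))$, which is theorem 3 of [Joachims, 1999].*

**Proof** By theorem 1, the left side is the probability that a uniformly drawn $t$ is a leave-one-out error. By lemma 2 and the observation above, in that event either $t$ is counted in $d$ or one of the two solutions is unstable. These two events have probabilities $\mathcal E(d)/n$ and $\delta$. ∎

### 5.2 Recall, Precision, and $F_1$-Measure

Lemma 2 concerns individual examples, so it can be applied to each class separately.

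**Definition 2 (ξα-Estimators of Recall, Precision, and $F_1$)** [Joachims, 1999]. *Let $d_+$ and $d_-$ be the numbers of positive and negative examples counted in $d$. Put*

$$Rec^n_{\xi\alpha}=\frac{n_+-d_+}{n_+},\qquad Prec^n_{\xi\alpha}=\frac{n_+-d_+}{n_+-d_++d_-},\qquad F^n_{1,\xi\alpha}=\frac{2(n_+-d_+)}{2n_+-d_++d_-}.$$

The next statement combines theorems 5 to 7 of [Joachims, 1999].

**Theorem 3 (Bias of the ξα-Estimators of Recall, Precision, and $F_1$)** *Suppose that $\delta=0$. The micro-expectation of each estimator is at most the micro-expectation of the corresponding measure of $h_{n-1}$, whenever both are defined.*

**Proof** Let $s=\mathcal E(TP)$ and $v=\mathcal E(FP)$ for the rule $h_{n-1}$. Put $\hat s=P-\mathcal E(d_+)/n$ and $\hat v=\mathcal E(d_-)/n$. Since $\mathcal E(n_+)=nP$, the true and the estimated micro-expectations are the ratios (1) evaluated at $(TP,FP)=(s,v)$ and at $(\hat s,\hat v)$, respectively.

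Almost surely, every leave-one-out error is counted in $d_+$ or $d_-$ according to its class. Theorem 1 thus gives $P-s\le\mathcal E(d_+)/n$ and $v\le\mathcal E(d_-)/n$. Together with $d_+\le n_+$, this yields $0\le\hat s\le s$ and $0\le v\le\hat v$. Hence $\hat sP\le sP$ and $\hat sv\le s\hat v$, and all three comparisons follow by cross-multiplying. ∎

## 6 Examples

### 6.1 Can the Constant 2 Be Lowered?

It cannot, even for non-negative unit vectors and the linear kernel. Let the inputs be the standard basis vectors $e_1,e_2$, so that $R_\Delta^2=1$. Take $m\geq1$ positive copies of $e_1$ and $k>m$ negative copies of $e_2$, with $mC\le1$. Conditions (3) and (4) hold with $\alpha_i=C$ on the positive examples, $\alpha_i=mC/k$ on the negative examples, and

$$w=mC\,(e_1-e_2),\qquad f(e_1)=2mC-1,\qquad f(e_2)=-1.$$

This solution is stable.

Given $0\le\rho<2$, choose $m=2$, $k=4$, and $1/(4-\rho)<C<1/2$. All leave-one-out samples are again of the above form. Deleting a positive example gives $f'(e_1)=2C-1<0$, so both positive examples are leave-one-out errors. However, $\rho\alpha_iR_\Delta^2+\xi_i$ equals $2-(4-\rho)C<1$ on the positive examples and $\rho C/2<1$ on the negative ones. With $\rho$ in place of 2, the count $d$ would be zero.

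### 6.2 Can Stability Be Dropped?

It cannot, and it is not enough to assume it for the full sample. Let the input space be a single point, so that $R_\Delta=0$. Let the labels be fair coin flips, and let $n=3$. Every decision rule has error rate $1/2$.

A sample with labels $(+1,+1,-1)$ has the stable solution $\alpha=(C/2,C/2,C)$, $f\equiv1$, $\xi=(0,0,2)$. Thus $d=1$. Deleting a positive example leaves an unstable problem in which every $b\in[-1,1]$ is optimal. The choice $b=0$ makes both positive examples leave-one-out errors, which already exceeds $d$.

By symmetry, $d=1$ on every sample containing both classes, and $d=0$ on the others. So $\mathcal E(Err^3_{\xi\alpha})=\frac34\cdot\frac13=\frac14<\frac12$. The term $\delta$ cannot be omitted from (12), however the threshold is chosen in unstable problems.

## 7 Summary and Conclusions

The ξα-bound follows from two consequences of the KKT conditions. Summing the multipliers identifies the threshold as a quantile. For a deleted positive example, this produces a training point at which the decision function does not decrease. Subtracting the two sets of conditions bounds the change in the weight vector, and hence the decrease at the deleted example. This recovers Joachims' guarantees for error rate, recall, precision, and $F_1$ with the optimal constant. The counting step uses the fact that all examples share one value of $C$, and no claim is made here for SVMs with individually weighted examples.

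## References

[Bousquet and Elisseeff, 2002] Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *Journal of Machine Learning Research*, 2:499–526.

[Burges and Crisp, 1999] Burges, C. and Crisp, D. (1999). Uniqueness of the SVM solution. In *Advances in Neural Information Processing Systems 12*, pages 223–229.

[Cortes and Vapnik, 1995] Cortes, C. and Vapnik, V. (1995). Support-vector networks. *Machine Learning*, 20:273–297.

[Jaakkola and Haussler, 1999] Jaakkola, T. and Haussler, D. (1999). Probabilistic kernel regression models. In *Conference on AI and Statistics*.

[Joachims, 1999] Joachims, T. (1999). Estimating the generalization performance of a SVM efficiently. LS-8 Report 25, Universität Dortmund. Conference version in *Proceedings of the International Conference on Machine Learning*, 2000.

[Koenker and Bassett, 1978] Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica*, 46(1):33–50.

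[Lunts and Brailovskiy, 1967] Lunts, A. and Brailovskiy, V. (1967). Evaluation of attributes obtained in statistical decision rules. *Engineering Cybernetics*, 3:98–109.

[Raginsky and Recht, 2026] Raginsky, M. and Recht, B. (2026). Separating geometry from probability in the analysis of generalization. arXiv:2604.19560.

[Sarafis et al., 2018] Sarafis, I., Diou, C., and Delopoulos, A. (2018). Span error bound for weighted SVM with applications in hyperparameter selection. arXiv:1809.06124.

[Schölkopf et al., 2000] Schölkopf, B., Smola, A., Williamson, R., and Bartlett, P. (2000). New support vector algorithms. *Neural Computation*, 12(5):1207–1245.

[Vapnik, 1998] Vapnik, V. (1998). *Statistical Learning Theory*. Wiley.

[Vapnik and Chapelle, 2000] Vapnik, V. and Chapelle, O. (2000). Bounds on error expectation for support vector machines. *Neural Computation*, 12(9):2013–2036.

[Wahba et al., 2001] Wahba, G., Lin, Y., Lee, Y., and Zhang, H. (2001). On the relation between the GACV and Joachims' ξα method for tuning support vector machines, with extensions to the non-standard case. Technical Report 1039, Department of Statistics, University of Wisconsin.

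[Zhang, 2003] Zhang, T. (2003). Leave-one-out bounds for kernel methods. *Neural Computation*, 15(6):1397–1437.
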